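# Gap and Universality for the Tail Index of Linear Stochastic Approximation with Fixed Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear stochastic approximation (LSA) with fixed stepsize $\alpha$, bounded i.i.d. matrices and a Hurwitz mean satisfies polynomial high probability bounds of order $p\asymp1/\alpha$. Scalar examples show that this order is optimal in the worst case. We determine how far it can be improved on a given problem. We first prove a gap theorem: the optimal order $p^\star(\alpha)$ is either comparable to $\alpha^{-1}$ or at least of order $\alpha^{-2}$. The case is decided by the stability of a deterministic switched system. We then show that there is no other gap. For every real $\beta\ge2$, a pair of matrices of size at most six gives $p^\star(\alpha)\asymp\alpha^{-\beta}$. Moreover, a single one-parameter family of five $15\times15$ matrices realizes every function $F$ for which $\alpha^2F(\alpha)$ increases to infinity as $\alpha\downarrow0$, up to a factor $\log^2F$ and a constant rescaling of $\alpha$. For TD(0) learning, by contrast, either $p^\star(\alpha)\asymp\alpha^{-1}$ or all moments are finite for small $\alpha$.

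## 1 Introduction

We study the tails of the LSA recursion with fixed stepsize $\alpha>0$,
$$\theta_{n+1}=\theta_n-\alpha\{\mathbf A_{n+1}\theta_n-\mathbf b_{n+1}\},\qquad n\in\mathbb N. \tag{1}$$
Here the pairs $(\mathbf A_n,\mathbf b_n)\in\mathbb R^{d\times d}\times\mathbb R^d$ are i.i.d. with mean $(\bar A,\bar b)$, and the target is $\theta^\star=\bar A^{-1}\bar b$. Under standard conditions and for small $\alpha$, the iterates converge in law to a stationary distribution $\pi_\alpha$. We define its *tail index* by
$$p^\star(\alpha)=\sup\Big\{p>0:\int\|\theta\|^p\,\pi_\alpha(\mathrm d\theta)<\infty\Big\}.$$
An error bound of size $C_\alpha\delta^{-1/p}$, valid with probability $1-\delta$ for all $n$ and $\delta$, is impossible when $p>p^\star(\alpha)$.

Durmus, Moulines, Naumov, Samsonov, Scaman and Wai [8] proved such bounds with $p\asymp1/\alpha$ for bounded matrices with $-\bar A$ Hurwitz. They gave a scalar example with $p^\star(\alpha)\asymp1/\alpha$, and obtained exponential bounds under an almost sure contraction condition. They also pointed out that TD(0) violates this condition. The order $1/\alpha$ appears earlier in [19], and the restriction $\alpha\lesssim1/p$ remains in later analyses of averaged LSA and TD learning [7, 18]. For decreasing stepsizes, [5, 1] give upper bounds together with worst-case examples.

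A second line of work regards (1) at one fixed stepsize as an affine stochastic recursion. Under nondegeneracy conditions, the tail index is then the root of an implicit spectral equation [12, 10]. The boundary between light and heavy tails is classical in dimension one [9]. This theory was applied to stochastic gradient descent in [11, 6], where the tail index is shown to be monotone in the stepsize for rotation-invariant models. To our knowledge, the possible growth rates of $\alpha\mapsto p^\star(\alpha)$ have not been determined.

Our first result (Theorem 3) is that, under the assumptions of [8] and no others,
$$\text{either}\quad p^\star(\alpha)\asymp\alpha^{-1}\qquad\text{or}\qquad p^\star(\alpha)\ge c\,\alpha^{-2}. \tag{2}$$
Thus on every problem, either a finite $p$-th moment requires a stepsize of order $1/p$, or a stepsize of order $1/\sqrt p$ already suffices. This follows from a finite-time high probability bound and a lower bound (Theorems 1 and 2), both expressed through a joint spectral radius.

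Our main constructions show that (2) is the only restriction on the growth exponent. Every real exponent $\beta\ge2$ is attained by two matrices (Theorem 4). Furthermore, if $\alpha^2F(\alpha)$ increases to infinity as $\alpha\downarrow0$, then tuning one real parameter in a fixed family of five matrices gives (Theorem 5)
$$c\,F(576\alpha)\le p^\star(\alpha)\le C\,F(\alpha)\log^2F(\alpha).$$
In particular, the tail index can oscillate between any two exponents in $[2,\infty]$. It can also be finite for all small $\alpha$ and yet outgrow any prescribed function.

The proofs use extremal norms for switched systems [17, 2, 21]. The first-order accuracy of the Euler scheme for such systems is known in substance, see [21, 14]. The constructions borrow two devices: closing a matrix product with a rank-one matrix, from Blondel and Tsitsiklis [4], and comparing a binary word with a real parameter, from Rabin [16]. Irregular growth of marginally unstable products *in the number of factors* was exhibited in [15, 13, 20]. Our examples concern instead the dependence of the exponential growth rate on the stepsize.

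Section 2 fixes the setting. Section 3 bounds products of random matrices from both sides. Section 4 derives the bounds for LSA and the gap theorem, and Section 5 contains the constructions. Longer proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb S^{d-1}$ for the unit sphere, and $\log^+=\max(\log,0)$. We write $X\in\operatorname{SG}(\sigma^2)$ if $\mathbb E[\mathrm e^{sX}]\le\mathrm e^{s^2\sigma^2/2}$ for all real $s$. The positive constants $c,C$ may change from line to line. They may depend on the law of $(\mathbf A_1,\mathbf b_1)$, but not on $\alpha,n,p,\delta$ or $\theta_0$. The same holds for the threshold in the phrase "for small $\alpha$". We write $f\asymp g$ if $cg\le f\le Cg$ for small $\alpha$, and set $1/0=\infty$. The joint spectral radius of a bounded set of matrices $\mathcal M$ is
$$\rho(\mathcal M)=\lim_{n\to\infty}\ \sup_{M_i\in\mathcal M}\|M_n\cdots M_1\|^{1/n}.$$
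By submultiplicativity, this limit is also the infimum over $n$.

## 2 Setting and Assumptions

The initial point $\theta_0$ is deterministic unless stated otherwise. Our standing assumption is that of [8].

**A1.** The pairs $(\mathbf A_n,\mathbf b_n)$ are i.i.d., and:

(i) $u^\top(\mathbf b_1-\bar b)\in\operatorname{SG}(\mathrm C_b^2)$ for all $u\in\mathbb S^{d-1}$;

(ii) $\|\mathbf A_1\|\le\mathrm C_A$ almost surely;

(iii) $-\bar A$ is Hurwitz.

Put $\varepsilon_n=\mathbf b_n-\mathbf A_n\theta^\star$ and $\Gamma_{m:n}=(\mathrm I-\alpha\mathbf A_n)\cdots(\mathrm I-\alpha\mathbf A_m)$, with $\Gamma_{m:n}=\mathrm I$ for $m>n$. Then
$$\theta_n-\theta^\star=\Gamma_{1:n}(\theta_0-\theta^\star)+\alpha\sum_{j=1}^n\Gamma_{j+1:n}\varepsilon_j. \tag{3}$$
Let $\boldsymbol\Sigma$ solve $\bar A\boldsymbol\Sigma+\boldsymbol\Sigma\bar A^\top=\mathbb E[\varepsilon_1\varepsilon_1^\top]$. We use the following known facts.

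**Proposition 1** ([8, Corollary 1, Lemma 5, Theorems 3 and 5]). *Assume A1. There are constants $a,\varkappa,\mathrm C_\varepsilon>0$ such that, for small $\alpha$:*

*(i) $\mathbb E^{1/p}[\|\Gamma_{1:n}\|^p]\le C\mathrm e^{-a\alpha n/4}$ for all $n$ and $2\le p\le\varkappa/\alpha$;*

*(ii) $u^\top\varepsilon_1\in\operatorname{SG}(\mathrm C_\varepsilon^2)$ for all $u\in\mathbb S^{d-1}$;*

*(iii) $\theta_n$ converges in law to a stationary distribution $\pi_\alpha$, which does not depend on $\theta_0$ and has a finite second moment.*

*Moreover, if $X_\alpha\sim\pi_\alpha$, then $\alpha^{-1/2}(X_\alpha-\theta^\star)$ converges in law to $\mathcal N(0,\boldsymbol\Sigma)$ as $\alpha\downarrow0$.*

Let $\mathcal A$ be the support of the law of $\mathbf A_1$, a compact set. For lower bounds, the noise must be able to reach every direction.

**A2.** No proper linear subspace that is invariant under all $A\in\mathcal A$ contains $\varepsilon_1$ almost surely.

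For the study of $\pi_\alpha$, A2 is only a normalization. Let $E$ be the smallest invariant subspace that contains $\varepsilon_1$ almost surely. If $\theta_0=\theta^\star$, then $\theta_n-\theta^\star$ is an LSA recursion in $E$ with data $(\mathbf A_n|_E,\varepsilon_n)$. These data satisfy A1 and A2, and the tail index is unchanged. If $E=\{0\}$, then $p^\star=\infty$.

Two deterministic growth rates govern our results. Let $\mathcal S_t$ be the set of products $\mathrm e^{-t_mB_m}\cdots\mathrm e^{-t_1B_1}$ with $B_i\in\mathcal A$, $t_i\ge0$ and $\sum_it_i=t$. These are the flows of the switched system $\dot x=-A(t)x$, $A(t)\in\mathcal A$. Define
$$r(\alpha)=\log^+\rho(\mathrm I-\alpha\mathcal A),\qquad\lambda=\log^+\rho(\mathcal S_1).$$
The Berger–Wang theorem [3] states that $\rho(\mathcal M)=\limsup_n\sup_{M_i\in\mathcal M}\rho(M_n\cdots M_1)^{1/n}$ for bounded $\mathcal M$. Hence $\lambda>0$ if and only if some element of $\bigcup_t\mathcal S_t$ has spectral radius larger than one.

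Given finitely many matrices, we call *standard model* the recursion (1) in which $\mathbf A_1$ is uniform on these matrices and $\mathbf b_1\sim\mathcal N(0,\mathrm I)$ is independent of $\mathbf A_1$. It satisfies A1 and A2 whenever $-\bar A$ is Hurwitz.

**Example 1.** For the standard model on the scalars $\{2,-1\}$, we have $\lambda=1$ and $r(\alpha)=\log(1+\alpha)$. Next, let $R$ be the planar rotation by $\pi/2$. For the standard model on $\{\mathrm I,R\}$, we have $\lambda=0$ and $r(\alpha)=\frac12\log(1+\alpha^2)$. Both models satisfy A1. In the second one, all growth is caused by the discretization.

## 3 Upper and Lower Bounds for Products of Random Matrices

We begin with a deterministic estimate. Its ingredients are standard, but we need constants that are uniform in $\alpha$, so a proof is given in Appendix A.1.

**Proposition 2.** *For every compact set $\mathcal A\subset\mathbb R^{d\times d}$ there is $C$ such that, for all $\alpha\in(0,1]$:*

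*(i) $\log(1+\lambda\alpha)\le r(\alpha)\le\lambda\alpha+C\alpha^2$;*

*(ii) every product of $n$ matrices from $\mathrm I-\alpha\mathcal A$ has norm at most $C(1+\alpha n)^{d-1}\mathrm e^{nr(\alpha)}$.*

At the largest order allowed in Proposition 1(i), the moment $\mathbb E[\|\Gamma_{1:n}\|^p]$ decays at a rate per step that does not depend on $\alpha$. This decay absorbs the worst-case growth up to orders comparable to $1/r(\alpha)$. Set $c_0=a\varkappa/8$.

**Proposition 3.** *Assume A1. For small $\alpha$, all $n$, and all $p\ge2$ with $p\,r(\alpha)\le c_0$,*
$$\mathbb E^{1/p}[\|\Gamma_{1:n}\|^p]\le C(1+\alpha p)^{d-1}\exp\Big(-\frac{c\,\alpha n}{1+\alpha p}\Big).$$

*Proof.* For $p\le p_\alpha:=\varkappa/\alpha$, this follows from Proposition 1(i). For $p>p_\alpha$, bound $\|\Gamma_{1:n}\|^{p-p_\alpha}$ by Proposition 2(ii), and bound $\mathbb E[\|\Gamma_{1:n}\|^{p_\alpha}]$ by Proposition 1(i). This gives
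$$\mathbb E^{1/p}[\|\Gamma_{1:n}\|^p]\le C(1+\alpha n)^{d-1}\mathrm e^{nr(\alpha)-2c_0n/p}\le C(1+\alpha n)^{d-1}\mathrm e^{-c_0n/p}.$$
To conclude, use $1+\alpha n\le(1+\alpha p)(1+n/p)$, the boundedness of $(1+x)^{d-1}\mathrm e^{-c_0x/2}$ on $[0,\infty)$, and $1/p\ge\alpha/(1+\alpha p)$. ∎

Conversely, growth at a rate comparable to $r(\alpha)$ costs only a constant factor in probability per step.

**Proposition 4.** *Assume A1, and that $\mathcal A$ is finite or $\lambda>0$. For all $n$ and all $\alpha\in(0,1]$ with $r(\alpha)>0$,*
$$\mathbb P\big(\|\Gamma_{1:n}\|\ge\tfrac12\mathrm e^{cnr(\alpha)}\big)\ge\mathrm e^{-Cn}.$$

The proof is in Appendix A.2.

## 4 High-probability Bounds for LSA and the Gap Theorem

The next two theorems transfer these estimates to the iterates. They are proved in Appendix B.

**Theorem 1.** *Assume A1. Let $\alpha$ be small, $n\in\mathbb N$, $\delta\in(0,1)$ and $L=\log(\mathrm e/\delta)$. With probability at least $1-\delta$,*
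$$\|\theta_n-\theta^\star\|\le C\,\delta^{-r(\alpha)/c_0}(1+\alpha L)^{d-1/2}\Big\{\sqrt{\alpha L}+\mathrm e^{-c\alpha n/(1+\alpha L)}\|\theta_0-\theta^\star\|\Big\}. \tag{4}$$

**Theorem 2.** *Assume A1 and A2, and that $\mathcal A$ is finite or $\lambda>0$. For small $\alpha$ there are $\sigma_\alpha,\delta_\alpha>0$ such that*
$$\pi_\alpha\big(\|\theta-\theta^\star\|\ge\sigma_\alpha\,\delta^{-c\,r(\alpha)}\big)\ge\delta\qquad\text{for all }\delta\in(0,\delta_\alpha]. \tag{5}$$
*If $\boldsymbol\Sigma$ is positive definite, one can take $\sigma_\alpha=c\sqrt\alpha$ and $\delta_\alpha=1/4$.*

Since $r(\alpha)\le\mathrm C_A\alpha$, the fluctuation term in (4) has the Gaussian size $\sqrt{\alpha L}$ for $L\le1/\alpha$. It is of order $(\alpha L)^d$ for $1/\alpha\le L\le1/r(\alpha)$, and becomes polynomial in $1/\delta$ only beyond that range. Unlike [8], we do not track the covariance in the Gaussian range. The power $d$ in the intermediate range is optimal.

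**Example 2.** Let $J$ be the nilpotent Jordan block of size $d$, and take the standard model on $\{\mathrm I,-J\}$. It satisfies A1, and $r(\alpha)=0$ for $\alpha\le1$. Start from $\theta_0\sim\pi_\alpha$ and let $n\ge d$. With probability $2^{-n}$, we have $\mathbf A_1=\dots=\mathbf A_n=-J$. Given this event and $\theta_0$, the first coordinate of $\theta_n$ is Gaussian with variance at least
$$\alpha^{2d}\sum_{k<n}\binom{k}{d-1}^2\ge c\,\alpha^{2d}n^{2d-1}.$$
Its modulus exceeds $\sqrt n$ standard deviations with probability at least $\mathrm e^{-Cn}$. Hence $\pi_\alpha(\|\theta\|\ge c(\alpha n)^d)\ge\mathrm e^{-Cn}$, which matches (4) for $L\ge1/\alpha$.

We can now state the main result of this section.

**Theorem 3.** *Assume A1 and A2.*

*(i) If $\lambda>0$, then $p^\star(\alpha)\asymp\alpha^{-1}$.*

*(ii) If $\lambda=0$, then $p^\star(\alpha)\ge c\,\alpha^{-2}$ for small $\alpha$.*

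*(iii) If $\mathcal A$ is finite, then $p^\star(\alpha)\asymp1/r(\alpha)$.*

*The alternative (2) holds under A1 alone.*

*Proof.* Take $\theta_0=\theta^\star$ in (4) and let $n\to\infty$. By the Portmanteau theorem, the $(1-\delta)$-quantile of $\|\theta-\theta^\star\|$ under $\pi_\alpha$ is at most $CL^d\delta^{-r(\alpha)/c_0}$. Integrating its $p$-th power over $\delta\in(0,1)$ gives $p^\star(\alpha)\ge c_0/r(\alpha)$.

When Theorem 2 applies, (5) and Markov's inequality show that a finite $p$-th moment forces $c\,p\,r(\alpha)\le1$. This proves (iii), and (i) and (ii) follow from Proposition 2(i). The last claim follows by restricting to the subspace $E$ of Section 2. ∎

The criterion depends only on the support of $\mathbf A_1$. For instance, $\lambda=0$ whenever $\mathbf A_1+\mathbf A_1^\top\succeq0$ almost surely, because every $\mathrm e^{-tA}$ is then nonexpansive.

For rank-one matrices, the second alternative takes a much stronger form.

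**Corollary 1.** *Assume A1 and A2, and that every $A\in\mathcal A$ has rank at most one. If $\lambda>0$, then $p^\star(\alpha)\asymp\alpha^{-1}$. If $\lambda=0$, then for small $\alpha$ we have $r(\alpha)=0$ and $p^\star(\alpha)=\infty$, and (4) is polylogarithmic in $1/\delta$.*

*Proof.* Let $A\in\mathcal A$ and $\tau=\operatorname{tr}A$. Then $A^2=\tau A$ and $|\tau|\le\mathrm C_A$. For $\alpha\le1/(2\mathrm C_A)$, it follows that $\mathrm I-\alpha A=\mathrm e^{-tA}$ with $t=-\tau^{-1}\log(1-\alpha\tau)\in[0,2\alpha]$, where $t=\alpha$ if $\tau=0$. Therefore $r(\alpha)\le2\alpha\lambda$, and Theorems 1 and 3 apply. ∎

This applies to TD(0), where $\mathbf A_1=\phi(x)\{\phi(x)-\gamma\phi(x')\}^\top$ for a bounded feature map $\phi$. The first case occurs if $\gamma\phi(x)^\top\phi(x')>\|\phi(x)\|^2$ with positive probability, since some $A\in\mathcal A$ then has a negative eigenvalue. The second case occurs for tabular features, whose updates are nonexpansive in the supremum norm. So the polynomial order obtained in [8] for a given TD(0) problem is either optimal up to a constant or can be replaced by a polylogarithmic bound.

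## 5 Optimality of the gap: prescribing the tail index as a function of $\alpha$

By Theorem 3(iii), it suffices to prescribe $r(\alpha)$ for a finite family with Hurwitz mean. We first reduce this task to the control of a single matrix coefficient.

Let $D_1,\dots,D_q\in\mathbb R^{d\times d}$ and $v,w\in\mathbb R^d$ with $w^\top v=1$. Set
$$D_0=\mathrm I-vw^\top,\qquad\mathcal A=\{D_0,D_1,\dots,D_q\}. \tag{6}$$
Let $\mathcal W_n(\alpha)$ be the set of products of $n$ factors $\mathrm I-\alpha D_i$ with $1\le i\le q$. If such a product $W$ is applied to $v$, a long run of $D_0$ then brings the state close to $(w^\top Wv)\,v$. The number $w^\top Wv$ is thus the gain over one cycle.

**Proposition 5.** *Suppose that the sets $\mathcal W_n(\alpha)$ are bounded uniformly in $n$ and small $\alpha$. Then the following hold for small $\alpha$.*

*(i) If $s\ge0$ and $|w^\top Wv|\le\mathrm e^{sn}$ for all $n$ and $W\in\mathcal W_n(\alpha)$, then $r(\alpha)\le s$.*

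*(ii) If $w^\top Wv\ge1+\eta$ for some $W\in\mathcal W_n(\alpha)$ and $\eta\in(0,1/2]$, then*
$$r(\alpha)\ge\frac{c\,\eta}{n+\alpha^{-1}\log(1/\eta)}.$$

*(iii) If the hypothesis of (i) holds with $s=o(\alpha)$ as $\alpha\downarrow0$, and $w^\top(D_1+\dots+D_q)v>0$, then $-(D_0+\dots+D_q)$ is Hurwitz.*

The proof is in Appendix C.1. Our first application gives exact powers.

**Theorem 4.** *For every $\beta\in\{1\}\cup[2,\infty)$ there are two matrices of size at most six whose standard model satisfies A1, A2 and $p^\star(\alpha)\asymp\alpha^{-\beta}$.*

Example 1 covers $\beta=1$ and $\beta=2$. For $\beta>2$, let $\mu=1+1/(\beta-2)$ and use (6) with $q=1$ and
$$D_1=(0)\oplus(1)\oplus\begin{pmatrix}1&-1\\1&1\end{pmatrix}\oplus\begin{pmatrix}\mu&-1\\0&\mu\end{pmatrix},\qquad\begin{aligned}v&=(1,1,1,0,0,1)^\top,\\ w&=(1,-1,1,0,-1,0)^\top.\end{aligned} \tag{7}$$
In continuous time, the gain is
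$$w^\top\mathrm e^{-tD_1}v=1-\mathrm e^{-t}(1-\cos t)-t\mathrm e^{-\mu t}\le1.$$
Near the maxima of the cosine, the discretization adds about $\alpha t\mathrm e^{-t}/2$. This outweighs the last term only when $\mathrm e^{-t}\lesssim\alpha^{\beta-2}$, which produces the exponent $\beta$. Appendix C.2 contains the proof.

We now define the universal family. For $\xi\in\mathbb R^7$ and $i\in\{0,1\}$, let
$$B_i\xi=\Big(\xi_1,\ \ \xi_2-i\xi_3+\frac{i\xi_4}4,\ \ \frac{\xi_3}2-\frac{i\xi_4}4,\ \ \frac{\xi_4}4,\ \ \frac{\xi_5}{16^i},\ \ \frac{\xi_6}{16^i},\ \ \frac{\xi_7}{16^i}\Big)^\top.$$
For a parameter $\omega\in[0,1]$, let
$$u_\omega=(1,\omega^2,\omega,1,1,1,1)^\top,\quad g=(1,-1,0,0,-1,4,-4)^\top,\quad\Delta=\operatorname{diag}(0,0,0,0,0,1,2).$$
On $\mathbb R^{15}=\mathbb R\oplus\mathbb R^7\oplus\mathbb R^7$, define three idempotent linear maps by
$$M_i(\sigma,\xi,\xi')=(\sigma,\,0,\,\xi'+B_i\xi)\quad(i=0,1),\qquad M_2(\sigma,\xi,\xi')=(0,\,\xi+\xi'+\sigma u_\omega,\,0).$$
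Let $\mathcal A_\omega$ be the family (6) with $q=4$ and
$$D_{i+1}=\mathrm I-M_i\ \ (i=0,1,2),\qquad D_4=0\oplus\Delta\oplus\Delta,\qquad v=(1,0,0),\qquad w=(1,g,g). \tag{8}$$
It consists of four projections and one diagonal matrix. Only two entries of $D_3$ depend on $\omega$.

**Theorem 5.** *Let $F:(0,1]\to[1,\infty)$ be such that $\alpha\mapsto\alpha^2F(\alpha)$ is nonincreasing and unbounded. There is $\omega\in[0,1]$ such that the standard model on $\mathcal A_\omega$ satisfies A1, A2 and, for small $\alpha$,*
$$c\,F(576\alpha)\le p^\star(\alpha)\le C\,F(\alpha)\log^2F(\alpha).$$

The proof is in Appendix C.3, and the mechanism is as follows. The maps $M_i$ write a binary number digit by digit, and the cycle loses the squared distance from this number to $\omega$. The matrix $D_4$ offers a gain of order $\alpha$, due entirely to the discretization. Each digit 1 that is written divides this gain by 16. The positions of the ones in $\omega$ therefore dictate how much gain is left at each stepsize.

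Combining Theorems 3–5 gives a complete list of growth exponents.

**Corollary 2.** *Let $\underline\beta$ and $\overline\beta$ be the lower and upper limits of $\log p^\star(\alpha)/\log(1/\alpha)$ as $\alpha\downarrow0$. The pairs $(\underline\beta,\overline\beta)$ that occur under A1 are exactly $(1,1)$ and those with $2\le\underline\beta\le\overline\beta\le\infty$. Moreover, for every nonincreasing $H:(0,1]\to[0,\infty)$, some $\mathcal A_\omega$ gives $H(\alpha)\le p^\star(\alpha)<\infty$ for all small $\alpha$.*

*Proof.* Theorem 3 excludes all other pairs, and Example 1 gives $(1,1)$. For the remaining pairs, apply Theorem 5 with $F(\mathrm e^{-x})=\mathrm e^{2x+\psi(x)}$. Here $\psi\ge0$ must be nondecreasing and unbounded, and $\psi(x)/x$ must have lower and upper limits $\underline\beta-2$ and $\overline\beta-2$. If $\underline\beta=\infty$, take $\psi(x)=x^2$. Otherwise take
$$\psi(x)=\sqrt x+\max\Big\{(\underline\beta-2)x,\ \max_{j\ge1:\,(j!)^2\le x}\min(\overline\beta-2,j)\,(j!)^2\Big\},$$
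where an empty maximum is zero. Neither the factor $\log^2F$ nor the shift of $x$ by $\log576$ changes the two limits. For the last claim, take $F(\alpha)=\alpha^{-3}\{1+H(\alpha/576)\}$. ∎

## 6 Conclusion

On any given problem, the polynomial order $1/\alpha$ of [8] is either optimal or can be improved to $1/\alpha^2$. Beyond $1/\alpha^2$, every growth exponent occurs, already for a bounded number of matrices in bounded dimension. For TD(0), only the two extreme behaviours remain.

Our constants depend on the problem, and those of Proposition 2 come from a compactness argument. We leave open whether the factor $\log^2F$ in Theorem 5 can be removed, and what the smallest dimension is in which Theorems 4 and 5 hold.

## References

[1] S. Agrawal, S. T. Maguluri, and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

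[2] N. E. Barabanov. Lyapunov indicator of discrete inclusions, I–III. *Automation and Remote Control*, 49, 1988.

[3] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166, 1992.

[4] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 41, 2000.

[5] Z. Chen, S. T. Maguluri, and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. *Ann. Appl. Probab.*, 2025.

[6] E. Damek and S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868, 2024.

[7] A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475, 2022.

[8] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. arXiv:2106.01257, 2021.

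[9] C. M. Goldie and R. Grübel. Perpetuities with thin tails. *Adv. Appl. Probab.*, 28, 1996.

[10] Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. H. Poincaré Probab. Statist.*, 52, 2016.

[11] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

[12] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

[13] I. D. Morris. Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth. arXiv:2111.10225, 2021.

[14] V. Yu. Protasov and R. M. Jungers. Stability of linear switching systems and Markov–Bernstein inequalities for exponents. arXiv:1407.3927, 2014.

[15] V. Yu. Protasov and R. M. Jungers. Resonance and marginal instability of switching systems. arXiv:1411.0497, 2014.

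[16] M. O. Rabin. Probabilistic automata. *Information and Control*, 6, 1963.

[17] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.*, 22, 1960.

[18] S. Samsonov, D. Tiapkin, A. Naumov, and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*, 2024.

[19] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

[20] J. Varney and I. D. Morris. On marginal growth rates of matrix products. arXiv:2209.00449, 2022.

[21] F. Wirth. The generalized spectral radius and extremal norms. *Linear Algebra Appl.*, 342, 2002.

## A Proofs of Section 3

### A.1 Proof of Proposition 2

A set of real matrices is *irreducible* if it has no common invariant subspace other than $\{0\}$ and the whole space.

**Lemma 1.** *Let $\mathcal B$ be irreducible and $K\ge1$. There is $C=C(\mathcal B,K)$ with the following property. If a norm $N$ satisfies $N(\mathrm e^{-tB}x)\le KN(x)$ for all $x$, $B\in\mathcal B$ and $t\in[0,1]$, then*
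$$\max_{\|x\|=1}N(x)\le C\min_{\|x\|=1}N(x).$$

*Proof.* Otherwise there are such norms $N_k$ whose maximum on the unit sphere is 1 and whose minimum tends to 0. They are 1-Lipschitz, so a subsequence converges locally uniformly to a seminorm. The kernel of this seminorm is a nonzero proper subspace. It is invariant under $\mathrm e^{-tB}$ for $t\in[0,1]$, hence under every $B\in\mathcal B$. This contradicts irreducibility. ∎

Write $\mathrm C_A=\max_{A\in\mathcal A}\|A\|$, so that $r(\alpha)\le\mathrm C_A\alpha$.

*Lower bound in (i).* For $s>r(\alpha)$, define
$$N(x)=\sup_{n\ge0}\ \sup_{A_i\in\mathcal A}\mathrm e^{-sn}\|(\mathrm I-\alpha A_n)\cdots(\mathrm I-\alpha A_1)x\|. \tag{9}$$
This is a finite norm, and $N((\mathrm I-\alpha A)x)\le\mathrm e^sN(x)$ for $A\in\mathcal A$. The expansion $\mathrm e^{-tA}=\mathrm e^{-t/\alpha}\sum_k(t/\alpha)^k(\mathrm I-\alpha A)^k/k!$ gives
$$N(\mathrm e^{-tA}x)\le\exp\{t(\mathrm e^s-1)/\alpha\}\,N(x). \tag{10}$$
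Hence $\lambda\le(\mathrm e^s-1)/\alpha$. Now let $s\downarrow r(\alpha)$.

*Proof of (ii).* Choose an orthonormal basis in which $\mathcal A$ is block upper triangular and each family of diagonal blocks is irreducible. Let $\mathcal B$ be one such family. Its growth rates are at most $r(\alpha)$ and $\lambda$.

Apply (9) to $\mathcal B$ with $r(\alpha)<s\le r(\alpha)+\alpha$. Since $s\le(\mathrm C_A+1)\alpha$, inequality (10) verifies the hypothesis of Lemma 1 with $K$ independent of $\alpha$ and $s$. Letting $s\downarrow r(\alpha)$, we find that every product of $n$ matrices from $\mathrm I-\alpha\mathcal B$ has norm at most $C\mathrm e^{nr(\alpha)}$.

Write $\mathrm I-\alpha A=Y-\alpha U$, where $Y$ is block diagonal and $U$ is strictly block upper triangular, with $\|U\|\le2\mathrm C_A$. When a product of $n$ such matrices is expanded, the terms with at least $d$ factors $U$ vanish. The norm of the product is therefore at most
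$$\sum_{j=0}^{d-1}\binom nj(2\mathrm C_A\alpha)^jC^{j+1}\mathrm e^{nr(\alpha)},$$
which proves (ii). The same expansion shows that $\rho(\mathrm I-\alpha\mathcal A)$ is the largest of the numbers $\rho(\mathrm I-\alpha\mathcal B)$.

*Upper bound in (i).* For a family $\mathcal B$ as above and $s\in(\lambda,\lambda+1]$, put $N(x)=\sup_{t\ge0}\sup_\Phi\mathrm e^{-st}\|\Phi x\|$, where $\Phi$ runs over the time-$t$ flows of $\mathcal B$. Then $N(\mathrm e^{-tB}x)\le\mathrm e^{st}N(x)$, so Lemma 1 applies with $K=\mathrm e^{\lambda+1}$. Since $\|\mathrm I-\alpha B-\mathrm e^{-\alpha B}\|\le C\alpha^2$, we obtain
$$N((\mathrm I-\alpha B)x)\le(\mathrm e^{s\alpha}+C\alpha^2)N(x)\le\mathrm e^{s\alpha+C\alpha^2}N(x),$$
with $C$ independent of $s$. Letting $s\downarrow\lambda$ completes the proof. ∎

### A.2 Proof of Proposition 4

The case $n=0$ is trivial. Suppose that $\mathcal A$ is finite and $r(\alpha)>0$. Then some product of length $n$ has norm at least $\mathrm e^{nr(\alpha)}$, and it occurs with probability at least $\{\min_{A\in\mathcal A}\mathbb P(\mathbf A_1=A)\}^n$.

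Suppose now that $\lambda>0$. Choose $B_i\in\mathcal A$ and $t_i\ge0$ with $\rho(\mathrm e^{-t_mB_m}\cdots\mathrm e^{-t_1B_1})>1$. By continuity, there are closed balls $U_i$ of positive radius, centered at $B_i$, such that this inequality persists when each $B_i$ is moved within $U_i$.

Each $U_i$ has positive probability and contains $B_i'=\mathbb E[\mathbf A_1\mid\mathbf A_1\in U_i]$. The finite set $\{B_1',\dots,B_m'\}$ therefore has a continuous-time growth rate $\lambda'>0$. By Proposition 2(i), applied to this set, there are indices $i_1,\dots,i_n$ such that
$$W=(\mathrm I-\alpha B_{i_n}')\cdots(\mathrm I-\alpha B_{i_1}')\qquad\text{satisfies}\qquad\|W\|\ge(1+\lambda'\alpha)^n\ge\mathrm e^{cnr(\alpha)}.$$

The event $\mathcal E=\{\mathbf A_k\in U_{i_k}\text{ for all }k\le n\}$ has probability at least $\mathrm e^{-Cn}$. By independence, $\mathbb E[\Gamma_{1:n}\mid\mathcal E]=W$. Since $\|\Gamma_{1:n}\|\le\mathrm e^{\mathrm C_An}$, Jensen's inequality gives
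$$\|W\|\le\tfrac12\|W\|+\mathrm e^{\mathrm C_An}\,\mathbb P\big(\|\Gamma_{1:n}\|\ge\tfrac12\|W\|\ \big|\ \mathcal E\big).$$
As $\|W\|\ge1$, this conditional probability is at least $\frac12\mathrm e^{-\mathrm C_An}$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 1

Let $p=\min\{2L,c_0/r(\alpha)\}$. For small $\alpha$ we have $p\ge2$, and
$$\delta^{-1/p}\le\mathrm e^{1/2}\delta^{-r(\alpha)/c_0}. \tag{11}$$
By Proposition 3 and Markov's inequality, with probability at least $1-\delta/3$,
$$\|\Gamma_{1:n}\|\le C\delta^{-1/p}(1+\alpha L)^{d-1}\mathrm e^{-c\alpha n/(1+\alpha L)}. \tag{12}$$

Put $S=\sum_{j=1}^n\Gamma_{j+1:n}\varepsilon_j$ and $V=\sum_{j=1}^n\|\Gamma_{j+1:n}\|^2$. Minkowski's inequality and Proposition 3 give
$$\mathbb E^{2/p}[V^{p/2}]\le C(1+\alpha L)^{2d-2}\sum_{k\ge0}\mathrm e^{-c\alpha k/(1+\alpha L)}\le C\alpha^{-1}(1+\alpha L)^{2d-1}.$$
So with probability at least $1-\delta/3$, we have $V\le V_0:=C\alpha^{-1}(1+\alpha L)^{2d-1}\delta^{-2/p}$.

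Let $S_i$ be a coordinate of $S$ and $s\in\mathbb R$. Integrate over $(\mathbf A_1,\mathbf b_1),(\mathbf A_2,\mathbf b_2),\dots$ in this order, using Proposition 1(ii) at each step. Since $\Gamma_{j+1:n}$ depends only on indices larger than $j$, we obtain
$$\mathbb E\big[\exp(sS_i-s^2\mathrm C_\varepsilon^2V/2)\big]\le1.$$
Chernoff's argument then gives $\mathbb P(|S_i|>\mathrm C_\varepsilon\sqrt{2V_0x},\ V\le V_0)\le2\mathrm e^{-x}$. Take $x=\log(6d/\delta)$ and sum over $i$. With probability at least $1-2\delta/3$,
$$\alpha\|S\|\le C\delta^{-1/p}\sqrt{\alpha L}\,(1+\alpha L)^{d-1/2}.$$
Together with (3), (11) and (12), this proves (4). ∎

### B.2 Proof of Theorem 2

Let $X,X'\sim\pi_\alpha$ be independent of each other and of the data. We first show that there are $s_\alpha,\delta_\alpha>0$ with
$$\mathbb P\big(|u^\top(X-X')|\ge s_\alpha\big)\ge2\delta_\alpha\qquad\text{for all }u\in\mathbb S^{d-1}. \tag{13}$$

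By stationarity, $\mathbb E[X]=\theta^\star$, and the covariance $K$ of $X$ satisfies
$$K=\mathbb E[(\mathrm I-\alpha\mathbf A_1)K(\mathrm I-\alpha\mathbf A_1)^\top]+\alpha^2\mathbb E[\varepsilon_1\varepsilon_1^\top].$$
If $Ku=0$, this identity gives $u^\top\varepsilon_1=0$ almost surely and $KA^\top u=0$ for all $A\in\mathcal A$. So $(\ker K)^\perp$ is invariant under $\mathcal A$ and contains $\varepsilon_1$ almost surely. By A2, $K$ is nonsingular. If (13) failed for every choice of constants, there would be unit vectors $u_k\to u$ with $u_k^\top(X-X')\to0$ in probability. This would give $Ku=0$, a contradiction.

If $\boldsymbol\Sigma$ is positive definite, choose $c$ so that $\mathbb P(|u^\top Z|>c)\ge3/4$ for all unit $u$, where $Z\sim\mathcal N(0,2\boldsymbol\Sigma)$. Then (13) holds for small $\alpha$ with $s_\alpha=c\sqrt\alpha$ and $\delta_\alpha=1/4$. Indeed, a sequence of counterexamples with $\alpha_k\to0$ and $u_k\to u$ would contradict the central limit theorem in Proposition 1.

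Now run (1) from $X$ and from $X'$ with the same data. Both iterates have law $\pi_\alpha$ at time $n$, and their difference is $\Gamma_{1:n}(X-X')$. If $u$ is a top right singular vector of $\Gamma_{1:n}$, this difference has norm at least $\|\Gamma_{1:n}\|\,|u^\top(X-X')|$. By independence, (13), Proposition 4 and the triangle inequality,
$$\pi_\alpha\big(\|\theta-\theta^\star\|\ge\tfrac14s_\alpha\mathrm e^{cnr(\alpha)}\big)\ge\delta_\alpha\mathrm e^{-Cn}.$$
When $r(\alpha)=0$, this inequality follows from its case $n=0$, which does not use Proposition 4. Take $n=\lfloor C^{-1}\log(\delta_\alpha/\delta)\rfloor$. Since $r(\alpha)\le\mathrm C_A$, we obtain (5), with $\sigma_\alpha\ge c\sqrt\alpha$ in the positive definite case. ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 5

Let $P=vw^\top$. Then $P^2=P$ and $\mathrm I-\alpha D_0=(1-\alpha)\mathrm I+\alpha P$.

*(i)* A product of $n$ matrices from $\mathrm I-\alpha\mathcal A$ is a convex combination of matrices $W_kPW_{k-1}\cdots PW_0$, where $W_j\in\mathcal W_{n_j}(\alpha)$ and $\sum_jn_j\le n$. For $k=0$ such a matrix is bounded by assumption. For $k\ge1$ it equals
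$$W_kv\,w^\top W_0\prod_{j=1}^{k-1}(w^\top W_jv),$$
so its norm is at most $C\mathrm e^{sn}$.

*(ii)* Let $f=w^\top Wv$ and $\Pi=PW/f$. The matrix $\Pi$ is a rank-one projection with $\|\Pi\|\le C$. For $T\in\mathbb N$,
$$(\mathrm I-\alpha D_0)^TW=f\Pi+Z,\qquad Z=(1-\alpha)^T(\mathrm I-P)W.$$
On the circle $|\zeta-f|=\eta/2$, the resolvent
$$(\zeta\mathrm I-f\Pi)^{-1}=\frac{\Pi}{\zeta-f}+\frac{\mathrm I-\Pi}\zeta$$
has norm at most $C_1/\eta$ for a constant $C_1$. Choose $T\le C\alpha^{-1}\log(1/\eta)$ with $\|Z\|<\eta/C_1$.

For $t\in[0,1]$, the matrix $f\Pi+tZ$ then has no eigenvalue on this circle. By continuity of the spectrum, $f\Pi+Z$ has an eigenvalue inside the circle, and its modulus is at least $1+\eta/2$. Thus $r(\alpha)\ge\log(1+\eta/2)/(n+T)$.

*(iii)* Let $D=D_1+\dots+D_q$ and $f(t)=w^\top\mathrm e^{-tD}v$. By the Lie product formula, $\mathrm e^{-tD}$ is a limit of elements of $\mathcal W_{qk}(t/k)$ as $k\to\infty$. Hence $\mathrm e^{-tD}$ is bounded for $t\ge0$, and $|f|\le1$ because $s=o(\alpha)$. Also $f(0)=1$ and $f'(0)<0$.

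Suppose that $(D_0+D)x=\zeta x$ with $x\ne0$ and $\operatorname{Re}\zeta\le0$. Then $((1-\zeta)\mathrm I+D)x=(w^\top x)v$. The matrix on the left has inverse $\int_0^\infty\mathrm e^{-(1-\zeta)t}\mathrm e^{-tD}\,\mathrm dt$. It follows that $w^\top x\ne0$ and
$$1=\Big|\int_0^\infty\mathrm e^{-(1-\zeta)t}f(t)\,\mathrm dt\Big|\le\int_0^\infty\mathrm e^{-t}|f(t)|\,\mathrm dt<1,$$
a contradiction. ∎

### C.2 Proof of Theorem 4

Let $\beta>2$ and consider (7). We have $w^\top v=1$ and $w^\top D_1v=1$. Write $t=k\alpha$, $\tilde\alpha=\alpha/(1-\alpha)$ and $\vartheta=\arctan\tilde\alpha$. Then
$$f_k:=w^\top(\mathrm I-\alpha D_1)^kv=1+(1-\alpha)^k\big\{(1+\tilde\alpha^2)^{k/2}\cos(k\vartheta)-1\big\}-t(1-\mu\alpha)^{k-1}.$$
For small $\alpha$ we have $(1-\alpha)^2(1+\tilde\alpha^2)\le1$ and
$$0\le t(1-\mu\alpha)^{k-1}\le k\alpha(1-\alpha)^{k-1}\le1-(1-\alpha)^k.$$
These inequalities show that the powers of $\mathrm I-\alpha D_1$ are uniformly bounded and that $f_k\ge-1$.

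*Upper bound on $r(\alpha)$.* Use $\tilde\alpha^2\le2\alpha^2$, $\mathrm e^x-1\le x\mathrm e^x$, and $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. This gives
$$f_k-1\le t\big\{\alpha\mathrm e^{-(1-\alpha)t}-\mathrm e^{-(\mu+\mu^2\alpha)t}\big\}.$$
The right side is positive only if
$$t>t_\alpha:=\frac{\log(1/\alpha)}{\mu-1+(\mu^2+1)\alpha}.$$
Since $(1-\alpha)t_\alpha=(\beta-2)\log(1/\alpha)+o(1)$, for every $k$ we have
$$f_k-1\le k\alpha^2\mathrm e^{-(1-\alpha)t_\alpha}\le Ck\alpha^\beta.$$
By Proposition 5(i) and (iii), $r(\alpha)\le C\alpha^\beta$ and $-\bar A$ is Hurwitz.

*Lower bound on $r(\alpha)$.* Let $t_0=(\beta-2)\log(8/\alpha)$. For small $\alpha$ we have $\vartheta\in[\alpha,2\alpha]$. So there is $k$ with $t\in[t_0,t_0+7]$ such that $k\vartheta$ is within $\alpha$ of $2\pi\mathbb Z$. For this $k$,
$$\cos(k\vartheta)\ge1-\alpha^2,\qquad(1+\tilde\alpha^2)^{k/2}\ge1+\alpha t/2,\qquad\mathrm e^{-(\mu-1)t}\le\alpha/8.$$
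Since $\alpha t\to0$, we also have $(1-\alpha)^k\sim\mathrm e^{-t}$ and $(1-\mu\alpha)^{k-1}\sim\mathrm e^{-\mu t}$. Therefore
$$f_k-1\ge\alpha t\mathrm e^{-t}\big(\tfrac12-\tfrac18-o(1)\big)\ge c\,\alpha^{\beta-1}\log(1/\alpha)=:\eta.$$
Both $k$ and $\alpha^{-1}\log(1/\eta)$ are at most $C\alpha^{-1}\log(1/\alpha)$. Proposition 5(ii) gives $r(\alpha)\ge c\alpha^\beta$, and Theorem 3(iii) concludes the proof. ∎

### C.3 Proof of Theorem 5

**Step 1: the gain of a cycle.** For a binary word $z=(z_1,\dots,z_m)$, let $[z]=\sum_iz_i2^{-i}$, and let $|z|$ be its number of ones. The matrix $\Delta$ commutes with $B_0$ and $B_1$. By induction on $m$,
$$(\mathrm I-\alpha\Delta)^kB_{z_m}\cdots B_{z_1}u_\omega=\big(1,\ x^2,\ 2^{-m}x,\ 4^{-m},\ y,\ y(1-\alpha)^k,\ y(1-2\alpha)^k\big)^\top, \tag{14}$$
where $x=\omega-[z]$ and $y=16^{-|z|}$. The inner product of this vector with $g$ is
$$f(z,k)=1-(\omega-[z])^2-16^{-|z|}h(k),\qquad h(k)=1-4(1-\alpha)^k+4(1-2\alpha)^k. \tag{15}$$

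We have $h(k)\le1$ and
$$h(k)=\{1-2(1-\alpha)^k\}^2-4\{(1-\alpha)^{2k}-(1-2\alpha)^k\}.$$
By the mean value theorem, the last bracket lies between $k\alpha^2(1-2\alpha)^{k-1}$ and $k\alpha^2(1-\alpha)^{2k-2}$. Also $\sup_{t\ge0}4t\mathrm e^{-2t}=2/\mathrm e<1$. With $k_0=\lceil\alpha^{-1}\log2\rceil$, it follows that for small $\alpha$,
$$h(k)\ge-\min(\alpha,4k\alpha^2)\ \text{ for all }k,\qquad h(k_0)=-\alpha\log2+O(\alpha^2)\le-\alpha/2. \tag{16}$$
In particular, $f(z,k)\in[-1,2]$.

Call a product of the matrices $M_0,M_1,M_2,\mathrm I-\alpha D_4$ *pure*. Since $\mathrm I-\alpha D_{i+1}=(1-\alpha)\mathrm I+\alpha M_i$, every element of $\mathcal W_n(\alpha)$ is a convex combination of pure products of length at most $n$.

A pure product $Y$ of length at most $n$ maps $v$ to $v$, to $(0,u,0)$ or to $(0,0,u)$, where $u$ has the form (14) with $k\le n$. Hence $w^\top Yv$ equals 1 or one of the numbers $f(z,k)$ with $k\le n$.

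Similarly, $Y$ maps $(0,\xi,0)$ and $(0,0,\xi)$ to vectors whose only possibly nonzero block has the form $(\mathrm I-\alpha\Delta)^kB_{z_m}\cdots B_{z_1}\xi$. On coordinates 2–4, the matrix $B_{z_m}\cdots B_{z_1}$ represents the substitution $(x,s)\mapsto(x-[z]s,2^{-m}s)$ in the monomials $x^2,xs,s^2$. On the other coordinates it is diagonal with entries in $[0,1]$. Thus pure products are uniformly bounded, and Proposition 5 applies. Finally,
$$w^\top(D_1+\dots+D_4)v=1-w^\top M_2v=1+\omega^2>0. \tag{17}$$

**Step 2: choice of $\omega$.** Let $G(\alpha)=\alpha^2F(\alpha)$, so that $G\ge G(1)\ge1$. For $j\ge1$, define
$$\ell_j=\min\{\ell\in\mathbb N:G(4^{-\ell})\ge16^j\},\qquad m_j=2j+\ell_j,\qquad\omega=\sum_{j\ge1}2^{-m_j},$$
and put $m_0=0$. The $\ell_j$ are finite and nondecreasing, so $m_{j+1}\ge m_j+2$. We claim that
$$|\omega-[z]|\ge\tfrac13\,2^{-m_{j+1}}\qquad\text{whenever }|z|=j. \tag{18}$$

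Pad $z$ with zeros, and let $i$ be the first position where it differs from the binary expansion of $\omega$. Since $z$ has only $j$ ones, $i\le m_{j+1}$. There are two cases.

- If $z_i=1$, then $[z]-\omega\ge2^{-i}-\frac43\,2^{-i-1}=\frac13\,2^{-i}$.
- If $z_i=0$, then $i=m_l$ for some $l\le j+1$, and $z$ has $j+1-l$ ones after position $i$. These contribute at most $2^{-i}(1-2^{-(j+1-l)})$. Hence $\omega-[z]\ge2^{-m_l-(j+1-l)}\ge2^{-m_{j+1}}$.

This proves (18).

**Step 3: upper bound on $r(\alpha)$.** Let $\alpha\le1/576$ be small, and suppose that $f(z,k)>1$ with $|z|=j$. By (15), (16) and (18),
$$\tfrac19\,16^{-j-1}4^{-\ell_{j+1}}\le(\omega-[z])^2<16^{-j}\alpha.$$
Hence $4^{1-\ell_{j+1}}<576\alpha\le1$. The monotonicity of $G$ and the minimality of $\ell_{j+1}$ give
$$G(576\alpha)\le G(4^{1-\ell_{j+1}})<16^{j+1}.$$
Using (16) once more, we conclude that for all $z$ and $k$,
$$-1\le f(z,k)\le1+ks,\qquad s=\frac{64\alpha^2}{G(576\alpha)}.$$
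By Step 1, $|w^\top Wv|\le\mathrm e^{sn}$ for all $W\in\mathcal W_n(\alpha)$. Proposition 5(i) gives
$$r(\alpha)\le C/F(576\alpha). \tag{19}$$
Since $s=o(\alpha)$, Proposition 5(iii) and (17) show that $-\bar A$ is Hurwitz. So A1 and A2 hold.

**Step 4: lower bound on $r(\alpha)$.** Choose $j\ge0$ with $16^j\le G(\alpha)<16^{j+1}$. Then $4^{-\ell_{j+1}}<\alpha$. If $j\ge1$, we also have $\ell_j\le\lceil\log_4(1/\alpha)\rceil$. Thus $m:=m_j\le C\log F(\alpha)$.

Let $z$ consist of the first $m$ digits of $\omega$. Then $|z|=j$ and
$$(\omega-[z])^2\le\tfrac{16}9\,4^{-m_{j+1}}\le16^{-j}\alpha/9.$$
By (15) and (16),
$$f(z,k_0)-1\ge16^{-j}\alpha\big(\tfrac12-\tfrac19\big)\ge2\eta,\qquad\eta:=\frac\alpha{6G(\alpha)}.$$
The value $f(z,k_0)$ equals $w^\top Yv$ for the pure product
$$Y=(\mathrm I-\alpha D_4)^{k_0}\,(M_2M_{z_m})\cdots(M_2M_{z_1})\,M_2.$$

Replace each of the $2m+1$ factors $M_i$ in $Y$ by
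$$(\mathrm I-\alpha D_{i+1})^T=(1-\tau)M_i+\tau\mathrm I,\qquad\tau=(1-\alpha)^T.$$
The resulting matrix $W$ belongs to $\mathcal W_n(\alpha)$ with $n=k_0+(2m+1)T$. It is a convex combination of pure products in which $Y$ has weight at least $1-(2m+1)\tau$. The gains of all pure products lie in $[-1,2]$, so
$$w^\top Wv\ge1+2\eta-3(2m+1)\tau.$$

Take $T=\lceil\alpha^{-1}\log(3(2m+1)/\eta)\rceil$. Then $w^\top Wv\ge1+\eta$ and $T\le C\alpha^{-1}\log F(\alpha)$. Consequently,
$$n+\alpha^{-1}\log(1/\eta)\le C\alpha^{-1}\log^2F(\alpha).$$
Proposition 5(ii) yields
$$r(\alpha)\ge\frac{c\,\alpha\eta}{\log^2F(\alpha)}\ge\frac c{F(\alpha)\log^2F(\alpha)}. \tag{20}$$
Theorem 5 follows from (19), (20) and Theorem 3(iii). ∎
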